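# Learning Gaussian mixtures from censored coordinates: a sharp logarithmic threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a mixture of $k$ Gaussians in $\mathbb R^d$ with unknown weights, means and covariances. Each sample reveals only some of its coordinates, and whether a coordinate is revealed may depend on its value. Polynomial-time learning was known for one Gaussian, provided that every *pair* of coordinates is seen with noticeable probability, and for univariate mixtures with a known common variance. We prove that for mixtures, pairs must be replaced by sets of exactly
$$r_k:=2\lfloor\log_2k\rfloor+2$$
coordinates. Suppose that every such set is seen with probability at least $\alpha$ under every component, and let $B$ bound the scale of the parameters. We recover the parameters to entrywise Wasserstein error $\varepsilon$ from $(B/\alpha\varepsilon)^{\mathrm{poly}(k)}\log d$ samples, in time nearly quadratic in $d$. No separation or minimum weight is needed. With $r_k-1$ in place of $r_k$, the mixture is not identifiable. We also show that sets of $O(\log k)$ coordinates suffice for density estimation at the nearly parametric rate.

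## 1 Introduction

Gaussian mixtures are routinely fitted to tables with missing entries. An entry is often missing because of its value, as when an instrument has a limited range or a respondent withholds an extreme answer. Provable algorithms for such data cover one multivariate Gaussian [2] and univariate mixtures with a known common variance [17].

Tai and Aragam [17] leave multivariate mixtures and unknown variances open, and point out that the usual reduction by random projections breaks down. When coordinates are censored individually, keeping only the complete samples also fails, since these may be exponentially rare or absent. We solve the problem for coordinatewise censoring, and determine exactly how many coordinates have to be seen together.

### 1.1 Censored mixtures

**Definition 1 (mixture).** A *$k$-mixture* is a distribution $M=\sum_{i=1}^kw_i\,\mathcal N(\mu_i,\Sigma_i)$, where zero weights are allowed. We view $\theta_i=(\mu_i,\Sigma_i)$ as a vector of $d+d(d+1)/2$ *entries*, and call $\Gamma=\sum_iw_i\delta_{\theta_i}$ the *mixing measure*. Let $W$ denote the $1$-Wasserstein distance between mixing measures, with cost $\|\theta-\theta'\|_\infty$.

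**Definition 2 (censoring).** An *observation* is a pair $(O,Y_O)$, where $Y\sim M$ and the set $O\subseteq[d]$ is drawn from a law that depends on $Y$. The censoring is *$r$-local* if for every $T\subseteq[d]$ with $|T|\le r$,
$$\Pr(T\subseteq O\mid Y)=\pi_T(Y_T),$$
where the learner can evaluate $\pi_T$. The mixture is *$(r,\alpha)$-visible* if $\mathbb E\,\pi_T(Y_T)\ge\alpha$ under every component, for every such $T$.

The main example is *self-censoring* [2], in which coordinate $j$ is revealed exactly when $Y_j$ lies in a measurable set $S_j$. For $d=1$ this is the model of [17]. Known masks that are independent of $Y$ are also local, alone or combined with self-censoring.

**Problem 1.** Find the least $r$ such that, for fixed $k$, the $(r,\alpha)$-visible $k$-mixtures can be learned in polynomial time from independent observations.

### 1.2 Small marginals

Our algorithms examine only a few coordinates at a time.

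**Learning one marginal.** On a set $T$ we see the density $\pi_TM_T$, where $M_T$ is the marginal of $M$. We show that the difference of two mixtures cannot be small on all of the visible region, unless their mixing measures are close. The proof restricts the difference to lines, on which it satisfies a differential equation with polynomial coefficients of low degree.

**Joining the marginals.** Among any $2k$ distinct vectors, one is singled out by $\lfloor\log_2k\rfloor+1$ entries. Each entry of $(\mu,\Sigma)$ involves at most two coordinates, which explains the value of $r_k$.

### 1.3 Novelty

**Censored data.** Bhattacharyya, Daskalakis, Gouleakis and Wang [2] treat $k=1$, for which $r_k=2$. Tai and Aragam [17] use $\varepsilon^{-O(k)}$ samples when $d=1$ and the common variance is known. Both have better exponents than ours in their special cases. We know of no earlier finite-sample guarantee for general multivariate mixtures under self-censoring, even for $k=2$.

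**Truncated data.** Under truncation a sample is seen in full or not at all. Efficient algorithms for one Gaussian appear in [5], and for unknown truncation sets in [12,20]. EM for two symmetric components is analyzed in [15]. These methods need complete samples. We share with [5] the use of polynomial anticoncentration to pass from the visible region to the whole space.

**Relation to earlier techniques.** The halving argument that singles out a vector underlies partial identification [19], and logarithmically many coordinates are known to identify mixtures of subcubes [4]. Hardt and Price [8] learn two uncensored Gaussians from four-dimensional marginals, and our use of anchor entries extends theirs. Grouping components at a gap between scales is standard [14]. The Wronskian method for exponential sums goes back at least to [18], and our local estimates are in the spirit of the Turán–Nazarov inequality [16]. For density estimation we give a quantitative form of a shifted partial derivative argument of Kayal [10] and Forbes [7]. Our comparison of moments with total variation is related to that of Liu and Moitra [13].

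### Paper structure

Section 2 states the algorithms and the matching lower bound, and Section 3 treats density estimation. All proofs are in the appendix. Sections A and B bound exponential sums, Sections C and D analyze the two algorithms, Section E proves the lower bounds, and Section F proves the density estimate.

## 2 Theoretical Results

### 2.1 Notation and Definitions

**Notations.** Let $m:=2k$ and $\ell:=\lfloor\log_2m\rfloor$, so that $r_k=2\ell$. We assume $B\ge2$, $\alpha\in(0,1]$ and $\varepsilon,\delta\in(0,1/2]$, and write $\log$ for $\log_2$. The letter $C$ denotes an absolute constant, and $K$ denotes a positive quantity bounded by a polynomial in $k$. Both may change between occurrences. Arithmetic, elementary functions, Gaussian draws and evaluations of $\pi_T$ have unit cost.

For an entire function $G=\sum_\beta G_\beta z^\beta$ on $\mathbb C^D$, let $G_{\le j}$ be its Taylor polynomial of degree $j$, and put
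$$[G]_j:=\max_{|\beta|\le j}|G_\beta|,\qquad |G|_s:=\max_{\|z\|_2\le s}|G(z)|.$$

**Definition 3 (regularity).** A mixture is *$(r,B)$-regular* if all entries of all $\theta_i$ lie in $[-B,B]$, and every principal submatrix of $\Sigma_i$ of order at most $r$ has eigenvalues at least $1/B$.

If $\Sigma\succeq I/B$ in $\mathbb R^D$ and $\|\theta-\theta'\|_\infty\le t\le1/(2DB)$, then $\Sigma'\succeq I/(2B)$, and Pinsker's inequality gives
$$\mathrm{TV}\big(\mathcal N(\theta),\mathcal N(\theta')\big)\le DBt.\tag{1}$$

We use the following form of the multivariate Remez inequality.

**Theorem 1 (Brudnyi and Ganzburg [3]).** Let $P$ be a real polynomial of degree at most $j$ on the unit ball of $\mathbb R^D$, and let $u\in(0,1)$. Then $|P|\ge(u/4D)^j\sup|P|$ outside a subset of the ball of relative volume at most $u$.

For such $P$, the supremum on the real unit ball, $|P|_1$ and $[P]_j$ agree within a factor of $(2Dj)^{Cj}$. This follows by counting monomials and iterating Markov's inequality for derivatives. We refer to it as *norm equivalence*.

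### 2.2 Algorithms

**Algorithm 1.** The first algorithm learns one marginal by minimum distance estimation [6]. The main work is to show that a good fit on the visible region forces good parameters.

> **Algorithm 1: Marginal$(T,\eta)$**
>
> **Input:** $n$ observations, a set $T$ with $|T|\le r_k$, and $\eta\in(0,1/2]$.
> **Output:** A mixing measure with at most $k$ atoms.
>
> 1. Set $\gamma:=(\alpha\eta/B)^K$ for a sufficiently large $K$.
> 2. Let $\mathcal G$ be a grid of $(|T|,2B)$-regular $k$-mixtures on $\mathbb R^T$ that approximates every $(|T|,B)$-regular one within $\gamma$ in $L^1$.
> 3. Let $\mathcal S$ consist of the sets $\{M'>M''\}$, for $M',M''\in\mathcal G$, and their complements.
> 4. For $S\in\mathcal S$, let $\hat\nu(S)$ be the fraction of observations with $T\subseteq O$ and $Y_T\in S$. Let $\hat\nu_{M'}(S)$ be the average of $\pi_T1_S$ over $n$ simulated draws from $M'$.
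> 5. Return the mixing measure of an $M'\in\mathcal G$ that minimizes $\max_S|\hat\nu_{M'}(S)-\hat\nu(S)|$.

**Theorem 2.** Let $M$ be $(r_k,B)$-regular and $(r_k,\alpha)$-visible, and let $\Gamma_T$ be the mixing measure of $M_T$. If $n\ge(B/\alpha\eta)^K\log(1/\delta)$, then with probability at least $1-\delta$ Algorithm 1 returns $\hat\Gamma_T$ with $W(\hat\Gamma_T,\Gamma_T)\le\eta$. It runs in time $n(B/\alpha\eta)^K$.

**Overview of Algorithm 2.** We round each entry to a grid, which turns $\Gamma$ into a distribution on at most $k$ *words*. Algorithm 1 estimates its marginals on $\ell$ entries, and these determine its marginals on $k$ entries. One pass finds fewer than $k$ anchor entries that distinguish the heavy words. Every other entry is then read off jointly with the anchors.

> **Algorithm 2: Censored-Mixture$(\varepsilon)$**
>
> **Input:** $n$ observations and an accuracy $\varepsilon$.
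> **Output:** A probability measure on at most $k$ parameter vectors.
>
> 1. Set $\lambda:=\frac{\varepsilon}{4k+4}$, $\omega:=\frac{\varepsilon}{8kB}$, $\xi:=\frac{\omega^2}{16k^3}$, $\zeta:=\frac{\xi}{3\cdot4^k}$ and $\eta:=\frac{\zeta\lambda}{2\ell+2}$.
> 2. For a set $J$ of at most $\ell$ entries, let $\hat\Gamma_J$ be the projection on $J$ of Marginal$(T,\eta)$, where $T$ consists of the coordinates involved in $J$. Make each call on demand and store its result.
> 3. For each entry $e$, choose a shift of the grid $(\varepsilon/2)\mathbb Z$ at distance at least $\lambda$ from the atoms of $\hat\Gamma_{\{e\}}$. Round this entry to the midpoints of the grid cells. Its *alphabet* consists of the midpoints of the cells that meet $[-B,B]$.
> 4. For a set $I$ of at most $k$ entries, compute $\hat p_I$ on demand by exhaustive search. It is a distribution on at most $k$ words over these alphabets, with weights that are multiples of $1/\lceil k/\zeta\rceil$. For every $J\subseteq I$ with $|J|\le\ell$, its marginal on $J$ must agree pointwise within $2\zeta$ with the rounded $\hat\Gamma_J$.
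> 5. Set $I:=\emptyset$. For each entry $e$ in turn, add $e$ to $I$ if $\|\hat p_I\|_2^2-\|\hat p_{I\cup\{e\}}\|_2^2>4\xi$.
> 6. Extend each $a$ in the support of $\hat p_I$ to a full word $\hat z(a)$, giving each entry $e\notin I$ a value $b$ that maximizes $\hat p_{I\cup\{e\}}(a,b)$.
> 7. Return $\sum_a\hat p_I(a)\,\delta_{\hat z(a)}$.

The algorithm aborts if a search fails or $|I|$ reaches $k$. The following is our main result.

**Theorem 3.** Let $M$ be an $(r_k,B)$-regular and $(r_k,\alpha)$-visible $k$-mixture under $r_k$-local censoring. Then Algorithm 2 has the following properties.

1. It uses $n=\lceil(B/\alpha\varepsilon)^K\log(d/\delta)\rceil$ observations.
2. With probability at least $1-\delta$, its output satisfies $W(\hat\Gamma,\Gamma)\le\varepsilon$.
3. It runs in time $d^2(B/\alpha\varepsilon)^K\log(d/\delta)$.

**Corollary 1.** If $M$ is also $(d,B)$-regular, then in time $(dB/\alpha\varepsilon)^K\log(1/\delta)$ we can compute a $k$-mixture $\hat M$ such that $\mathrm{TV}(\hat M,M)\le\varepsilon$ with probability at least $1-\delta$.

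The exponent of $1/\varepsilon$ in Theorem 3 must be $\Omega(k)$, even without censoring [9].

### 2.3 The threshold is exact

**Theorem 4.** For every $k$ there are $\alpha_k>0$ and a self-censoring rule on $\mathbb R^{r_k}$, given by intervals, for which the following hold.

1. There are two $(r_k-1,\alpha_k)$-visible $k$-mixtures with $W=2$ and $\mathrm{TV}=1$ whose observations have the same law. All proper marginals of their components are nondegenerate.
2. For every $B\ge3$ there are two $(r_k,B)$-regular, $(r_k-1,\alpha_k)$-visible $k$-mixtures with $W=2$ whose observation laws are within $2^{r_k}e^{-B/4}$ in total variation.

Thus visibility of order $r_k-1$ does not identify the mixture. Even for nonsingular covariances, it forces a number of samples exponential in $B$. The answer to Problem 1 is therefore $r_k$.

## 3 Application: density estimation at the nearly parametric rate

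Corollary 1 passes through the parameters, and so pays a high power of $1/\varepsilon$. A constant factor more visibility avoids this.

**Theorem 5.** Let the censoring be $10r_k$-local, and let $\mathcal C$ be the class of $(d,B)$-regular, $(10r_k,\alpha)$-visible $k$-mixtures. Put $L:=dB\log(1/\varepsilon)/\alpha$.

1. All $M,M'\in\mathcal C$ satisfy
$$\mathrm{TV}(M,M')\le\varepsilon+L^K\max_{|T|\le10r_k}\int\pi_T|M_T-M'_T|.$$
2. Every $M\in\mathcal C$ can be learned to total variation error $\varepsilon$, with probability at least $1-\delta$, from $L^K\varepsilon^{-2}\log(1/\delta)$ observations.

We do not claim that this estimator is efficient. With complete data, $\tilde O(kd^2/\varepsilon^2)$ samples suffice [1]. Under censoring the exponent of $L$ has to grow with $k$.

**Proposition 1.** Let $r=10r_k\le d$, and reveal a uniformly random set of $r$ coordinates, so that $\alpha\ge d^{-r}$. Learning $(d,2k)$-regular $k$-mixtures to a sufficiently small total variation error $\varepsilon_k>0$, with probability $2/3$, requires $\Omega_k(d^{k-1/2})$ observations.

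### Conclusion and future work

For fixed $k$, censored Gaussian mixtures are learnable in polynomial time once sets of $2\lfloor\log k\rfloor+2$ coordinates are visible, and this number cannot be lowered. We have not optimized the polynomial $K$, and do not know whether it can be linear. It is also open whether the rate of Theorem 5 holds at visibility $r_k$, and whether an efficient algorithm attains it.

# Appendix

## A Bounding the growth of an exponential sum

An *exponential sum* is a function $G=\sum_{i=1}^mc_ie^{Q_i}$, where $Q_i(z)=a_i^\top z+z^\top b_iz$ and $b_i$ is symmetric. The coefficients are real, except that we allow complex ones in one variable. The *size* of an exponent is
$$\mathrm{size}(Q_i):=\max\{\|a_i\|_2,\|b_i\|_{\rm op}^{1/2}\}.$$
Replacing $z$ by $\sigma z$ multiplies all sizes by $\sigma$.

In one variable we write $q_i$ for $Q_i$ and merge equal exponents. Having fewer terms only improves the estimates, so we keep the letter $m$.

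**Proposition 2.** Let $q_1,\dots,q_m$ be distinct. There are nonzero polynomials $P_0=1,P_1,\dots,P_m$ of degree at most $m^2/2$ with the following property. Put
$$u_j:=q_j'+\frac{P_j'}{P_j}-\frac{P_{j-1}'}{P_{j-1}},\qquad\mathcal L:=(\partial-u_m)\cdots(\partial-u_1).$$
Then $\mathcal L$ annihilates every $e^{q_i}$, and $P_m\mathcal L=\sum_{j=0}^mA_j\partial^j$ for polynomials $A_j$ of degree at most $m(m+1)/2$.

*Proof.* The $l$-th derivative of $e^{q_i}$ is $e^{q_i}$ times a polynomial of degree at most $l$. So the Wronskian $V_j$ of $e^{q_1},\dots,e^{q_j}$ equals $P_je^{q_1+\dots+q_j}$, where $\deg P_j\le j(j-1)/2$. It is nonzero because the functions are analytic and linearly independent.

Let $\mathcal L_jy:=\mathrm{Wr}(e^{q_1},\dots,e^{q_j},y)/V_j$. The function $\mathcal L_{j-1}e^{q_j}=V_j/V_{j-1}$ has logarithmic derivative $u_j$. Hence $\mathcal L_j$ and $(\partial-u_j)\mathcal L_{j-1}$ are monic operators of order $j$ that annihilate the same $j$ independent functions, and so they are equal. Expanding the determinant for $\mathcal L_m$ along the column of $y$ gives the last claim. ∎

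**Lemma 1.** There is an integer $N=O(m^5)$ for which the following holds. Let all exponents of $G$ have size at most $\kappa\le1$, and let $P:=G_{\le N}$. Then
$$|G|_{2/\kappa}\le(2/\kappa)^N|P|_1\qquad\text{and}\qquad|G-P|_1\le\kappa|P|_1.$$

*Proof.* First let $g$ be a univariate sum with sizes at most $1$. The polynomials $P_j$ have at most $m^3$ zeros in total. Put $h:=1/(100m^3)$. We choose a circle $|t|=s\in[2,3]$, and a radial segment from a point $t_0$ with $|t_0|=1/2$ to this circle, both at distance at least $h$ from the zeros. This is possible since each zero excludes radii of measure at most $2h$ and angles of measure at most $8h$. Within distance $h/2$ of this path, $|u_j|\le8+2m^2/h\le Cm^5$.

Let $y_0:=g$ and $y_j:=(\partial-u_j)y_{j-1}$, so that $y_m=0$. Cauchy's estimate on nested discs around $t_0$ gives $|y_j(t_0)|\le(Cm^5)^j|g|_1$. The system $y_{j-1}'=u_jy_{j-1}+y_j$ has coefficients at most $Cm^5$ on a path of bounded length. Gronwall's inequality and the maximum principle give $|g|_2\le2^{N-1}|g|_1$ for some $N=O(m^5)$.

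By Cauchy's estimate, $|g-g_{\le N}|_1\le2^{-N}|g|_2\le|g|_1/2$. Therefore $|g|_2\le2^N|g_{\le N}|_1$.

Applying this to $g(t)=G(tz/\kappa)$ for every complex unit vector $z$ yields
$$|G|_{2/\kappa}\le2^N|P|_{1/\kappa}\le(2/\kappa)^N|P|_1,$$
where the last step uses $\deg P\le N$. The homogeneous part of $G$ of degree $j$ is thus at most $(\kappa/2)^{j-N}|P|_1$ on the unit ball. Summing over $j>N$ proves the second claim. ∎

From now on $N$ is fixed, and $N':=N+2m^2$.

## B Separating a cluster of exponents

We first show that terms with large exponents cannot imitate a polynomial.

**Lemma 2.** Let $g$ be a univariate exponential sum whose exponents have size at least $1$. Every polynomial $p$ of degree at most $N$ satisfies $[p]_N\le2^K[g+p]_{N'}$.

*Proof.* Assume $p\ne0$ and $g\ne0$. The polynomials $P_j$, $q_j'$ and $p$ have at most $Z:=m^3+m+N$ zeros in total. Let $H\ge2$ be a parameter. Choose $s\in[1,(2Z+2)H]$ such that the circle $|t|=s$ is at distance at least $H$ from all these zeros, and fix $t$ on this circle.

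Write $q_j=at+bt^2$. We claim that $|q_j'(t)|\ge c:=1/(2Z+3)$. This is clear if $|b|\ge1$ or $b=0$. Otherwise $|a|\ge1$, and the zero $z$ of $q_j'$ gives
$$|q_j'(t)|=|a|\frac{|t-z|}{|z|}\ge\frac{|t-z|}{|t-z|+s}\ge c.$$

Suppose $H\ge4m^2/c$. On the disc of radius $H/2$ around $t$ we have $|u_j-q_j'|\le c/2$ and $|q_j'|\le\frac32|q_j'(t)|$. Hence $|u_j|\le4|u_j(t)|$ on the disc, and
$$|u_j(t)|\ge c/2,\qquad|u_j^{(l)}(t)|\le4\,l!\,(2/H)^l|u_j(t)|.\tag{2}$$

Expand $\mathcal L=\sum_j\lambda_j\partial^j$ by the Leibniz rule. There are at most $(m+1)!$ terms, each of the form $\pm\prod_{i\in I}u_i^{(l_i)}\partial^j$ with $j+\sum_il_i=m-|I|$. Put $\Omega:=\prod_i|u_i(t)|$. By (2), there is $U\le2^K$, independent of $H$, such that
$$|\lambda_j|\le U\Omega,\qquad|\lambda_0|\ge(1-U/H)\Omega.$$
The second bound holds because every term of $\lambda_0$ other than $\pm\prod_iu_i$ contains a derivative. Also $|p^{(j)}(t)|\le(N/H)^j|p(t)|$. We can therefore fix $H\le2^K$ so that $|\mathcal Lp|\ge\Omega|p|/2$ on the circle.

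Let $\Omega^*>0$ be the maximum of $|P_m|\Omega$ on the circle. Since $A_j=P_m\lambda_j$ and $s\ge1$, all coefficients of $A_j$ are at most $U\Omega^*$. Factoring $p$ shows that $|p|$ varies on the circle by a factor of at most $(1+2s/H)^N\le2^K$. So the polynomial $R:=P_m\mathcal Lp$ satisfies
$$|R|_s\ge2^{-K}\Omega^*[p]_N.$$

On the other hand, $R=\sum_jA_j(g+p)^{(j)}$, because $\mathcal Lg=0$. Its degree is at most $N+m(m+1)/2$, so its coefficients involve only Taylor coefficients of $g+p$ of order at most $N'$. Since $s\le2^K$, we get $|R|_s\le2^K\Omega^*[g+p]_{N'}$. Comparing the two bounds proves the lemma. ∎

**Lemma 3.** For every dimension $D$ there is $\Lambda_D\le(2D)^K$ for which the following holds. Let $0<\rho\le1$ and $A\subseteq[m]$. Suppose that $\mathrm{size}(Q_i)\le\rho$ for $i\in A$, and $\mathrm{size}(Q_i)\ge\Lambda_D\rho$ for $i\notin A$. Then $G_A:=\sum_{i\in A}c_ie^{Q_i}$ satisfies
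$$|G_A|_{2/\rho}\le(2D/\rho)^K[G]_{N'}.$$

*Proof.* Let $\kappa\le1$ be a parameter, and put $\gamma:=1/(8D(m+1))$ and $\Lambda_D:=1/(\gamma\kappa)$. Write $\tilde G(z):=G(\kappa z/\rho)$, and define $\tilde G_A$ in the same way. Let $P:=(\tilde G_A)_{\le N}$.

Apply Theorem 1 with $u=1/(2m+2)$ to $P$, and to the linear and quadratic parts of every exponent. We obtain a point $v$ of the real unit ball with two properties. Restriction to the line $t\mapsto tv$ reduces no size by more than a factor of $1/\gamma$. By norm equivalence, also $|P(v)|\ge(2D)^{-K}|P|_1$.

The exponents of $g(t):=(\tilde G-\tilde G_A)(tv)$ have size at least $\gamma\kappa\Lambda_D=1$. With $p(t):=P(tv)$, we have
$$g(t)+p(t)=\tilde G(tv)-(\tilde G_A-P)(tv).$$
Lemma 1 gives $|\tilde G_A-P|_1\le\kappa|P|_1$. Since $|P(v)|\le(N+1)[p]_N$, Lemma 2 yields
$$|P|_1\le(2D)^{K_1}\big([\tilde G]_{N'}+\kappa|P|_1\big),$$
where $K_1$ is polynomial in $k$ and independent of $\kappa$.

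Choose $\kappa:=(2D)^{-K_1}/2$ and absorb the last term. The claim follows from $[\tilde G]_{N'}\le\rho^{-N'}[G]_{N'}$ and the bound $|G_A|_{2/\rho}\le(2/\kappa)^N|P|_1$ of Lemma 1. ∎

## C Analysis of Algorithm 1

We group Gaussians using the metric
$$\Delta(\theta,\theta'):=\max\{\|\mu-\mu'\|_\infty,\|\Sigma-\Sigma'\|_\infty^{1/2}\},$$
where both norms are entrywise.

**Proposition 3.** Given $m$ points in a metric space, $\rho_0>0$ and $\Lambda\ge1$, there is $\rho\in[\rho_0(m\Lambda)^{-m},\rho_0]$ and a partition into clusters of diameter at most $\rho$ whose mutual distances exceed $\Lambda\rho$.

*Proof.* For $j=0,\dots,m$, join the points at distance at most $t_j:=(\rho_0/m)(m\Lambda)^{j-m}$. Two consecutive graphs, say those for $t_j$ and $t_{j+1}$, have the same connected components. Take these components and $\rho:=mt_j$. ∎

Let $\varphi_1,\dots,\varphi_m$ be $(D,B)$-regular Gaussian densities on $\mathbb R^D$. Put $f:=\sum_ic_i\varphi_i$ and $f_A:=\sum_{i\in A}c_i\varphi_i$, and let $\pi:\mathbb R^D\to[0,1]$ be measurable. The next lemma bounds each cluster pointwise by the visible mass of $f$.

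**Lemma 4.** There is an absolute constant $c_0$ for which the following holds. Let $X\ge4DB/\alpha$ and $\rho\le X^{-c_0-1}$. Let $A$ be a cluster of $\Delta$-diameter at most $\rho$, at distance at least $X^{2c_0}\Lambda_D\rho$ from the other components. Let $\varphi=\mathcal N(\mu,\Sigma)$ be a member of $A$ with $\int\pi\varphi\ge\alpha$. Then
$$S_A:=\sup_{\|x-\mu\|_2\le X}\frac{|f_A(x)|}{\varphi(x)}\le(X/\rho)^K\int\pi|f|.$$

*Proof.* Fix $x_0$ with $\|x_0-\mu\|_2\le X$. Then $G(z):=(f/\varphi)(x_0+z)$ is an exponential sum with exponents
$$Q_i(z)=\big(E_i(x_0-\mu)+\Sigma_i^{-1}(\mu_i-\mu)\big)^\top z+\tfrac12z^\top E_iz,\qquad E_i:=\Sigma^{-1}-\Sigma_i^{-1}.$$
We have $E_i=\Sigma^{-1}(\Sigma_i-\Sigma)\Sigma_i^{-1}$ and $\|E_i(x_0-\mu)\|_2\le X\sqrt B\,\|E_i\|_{\rm op}^{1/2}$. So $\mathrm{size}(Q_i)$ is within a factor $X^{c_0}$ of the $\Delta$-distance from $\varphi_i$ to $\varphi$, for an absolute constant $c_0$. Lemma 3, with $X^{c_0}\rho\le1/X$ in place of $\rho$, gives
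$$S_A\le(X/\rho)^K[G]_{N'}.\tag{3}$$

All sizes are at most $X^{c_0+1}$. For a parameter $\kappa\le X^{-3}$, let $\sigma:=\kappa X^{-c_0-1}$, $\tilde G(z):=G(\sigma z)$ and $P:=\tilde G_{\le N}$. By Theorem 1 and norm equivalence, $|P|\ge X^{-K_2}|P|_1$ outside an $\alpha/8$ fraction of the real unit ball. Here $K_2\ge3$ is polynomial in $k$ and independent of $\kappa$.

Choose $\kappa:=X^{-K_2}/2$. By Lemma 1, $|\tilde G|\ge\kappa|P|_1$ outside the same exceptional set. Cauchy's estimate gives $[G]_{N'}\le2(\sqrt D/\sigma)^{N'}|P|_1$. Combining these bounds with (3), the set
$$\mathcal B:=\{x:|f(x)|<(\rho/X)^KS_A\,\varphi(x)\}$$
occupies at most an $\alpha/8$ fraction of the ball of radius $\sigma$ around $x_0$.

On this ball, $\varphi$ is within a factor of $2$ of $\varphi(x_0)$. Averaging over $x_0$ shows that the part of $\mathcal B$ within distance $X-1$ of $\mu$ has $\varphi$-measure at most $\alpha/4$. By Markov's inequality, the points farther away also have measure at most $\alpha/4$. Hence $\int_{\mathcal B^c}\pi\varphi\ge\alpha/2$, and
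$$\int\pi|f|\ge(\rho/X)^KS_A\,\alpha/2.\qquad∎$$

**Lemma 5.** Let $M,M'$ be $(D,B)$-regular $k$-mixtures on $\mathbb R^D$, where $D\le r_k$. Suppose $\int\pi\varphi\ge\alpha$ for every component $\varphi$ of $M$. If their mixing measures satisfy $W(\Gamma,\Gamma')>\eta$ for some $\eta\in(0,1/2]$, then
$$\int\pi|M-M'|\ge(\alpha\eta/B)^K.$$

*Proof.* Write $f=M-M'$, so that $\sum_ic_i=0$ and $\sum_i|c_i|\le2$. Put $X:=4DB/\alpha$. Apply Proposition 3 with $\Lambda=X^{2c_0}\Lambda_D$ and $\rho_0=\eta X^{-C}/m$, where $C$ is large. The resulting scale satisfies $\rho\ge(\eta/X)^K$.

Let $c(A):=\sum_{i\in A}c_i$. Matching mass inside the clusters first gives
$$W(\Gamma,\Gamma')\le\rho+2B\sum_A\max\{c(A),0\}.$$
So some cluster has $c(A)\ge\eta/(4Bm)$. Being positive, it contains a component $\varphi=\mathcal N(\mu,\Sigma)$ of $M$.

For $i\in A$ we have $|\varphi_i(\mu)/\varphi(\mu)-1|\le X^{O(1)}\rho$. The choice of $\rho_0$ therefore gives $f_A(\mu)/\varphi(\mu)\ge c(A)/2$. Lemma 4 completes the proof. ∎

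**Proof of Theorem 2.** By (1), we can take $|\mathcal G|\le(B/\gamma)^K$. For a mixture $M'$ on $\mathbb R^T$, put $\nu_{M'}(S):=\int_S\pi_TM'$. Locality gives $\mathbb E\,\hat\nu(S)=\nu_{M_T}(S)$. By Hoeffding's inequality, $n\ge C\gamma^{-2}\log(|\mathcal G|/\delta)$ makes every estimate in Line 4 accurate within $\gamma$, with probability at least $1-\delta$.

Let $M^\circ\in\mathcal G$ be within $\gamma$ of $M_T$ in $L^1$. Its score in Line 5 is at most $3\gamma$, and hence so is the score of the returned $M'$. It follows that $|\nu_{M'}(S)-\nu_{M^\circ}(S)|\le6\gamma$ for all $S\in\mathcal S$. Using the set $\{M'>M^\circ\}$ and its complement, we obtain
$$\int\pi_T|M'-M_T|\le13\gamma.\tag{4}$$
By the choice of $\gamma$, Lemma 5 with $2B$ in place of $B$ gives $W(\hat\Gamma_T,\Gamma_T)\le\eta$. The running time is at most $Kn|\mathcal G|^3$. ∎

## D Analysis of Algorithm 2

The following lemma is a simple form of partial identification [19].

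**Lemma 6.** Let $c$ be a signed measure supported on at most $m$ words. If every marginal of $c$ on at most $\ell$ positions is pointwise at most $u$ in absolute value, then $\|c\|_1\le2^mu$.

*Proof.* Given at least two words, choose a position at which they do not all agree, and keep the words with the least frequent occurring value. This at least halves their number. So every nonempty set of at most $m$ words has a member that is singled out by at most $\ell$ positions.

Order the support as $z_1,z_2,\dots$ so that $z_i$ is singled out among $z_i,z_{i+1},\dots$. The corresponding marginal gives $|c(z_i)|\le u+\sum_{j<i}|c(z_j)|$. The claim follows by induction. ∎

**Proof of Theorem 3.** There are at most $(d+1)^{r_k}$ possible sets $T$, and $\eta\ge(\varepsilon/B)^K$. By Theorem 2 and a union bound, with probability at least $1-\delta$ all possible calls to Algorithm 1 are $\eta$-accurate. Assume this event.

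**Rounding.** Consider the $k+1$ shifts $0,2\lambda,\dots,2k\lambda$. Each atom is at distance less than $\lambda$ from at most one shifted grid, so Line 3 finds a valid shift. Let $p$ be the image of $\Gamma$ under rounding. It has at most $k$ atoms, and $W(p,\Gamma)\le\varepsilon/4$.

For each entry $e$, the measure $\Gamma$ puts mass at most $2\eta/\lambda$ on vectors whose entry $e$ is within $\lambda/2$ of the grid. Under an optimal coupling, $\hat\Gamma_J$ and the projection of $\Gamma$ on $J$ differ by at least $\lambda/2$ with probability at most $2\eta/\lambda$. So the rounded $\hat\Gamma_J$ is pointwise within $2(\ell+1)\eta/\lambda=\zeta$ of the marginal $p_J$.

**Larger marginals.** Rounding the weights of $p_I$ gives a feasible solution to Line 4. Any solution has marginals within $3\zeta$ of those of $p_I$. Lemma 6 yields
$$\|\hat p_I-p_I\|_1\le\xi,\qquad\big|\|\hat p_I\|_2^2-\|p_I\|_2^2\big|\le2\xi.\tag{5}$$

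**Anchors.** The difference $\|p_I\|_2^2-\|p_{I\cup\{e\}}\|_2^2$ is the probability that two independent words from $p$ agree on $I$ and differ at $e$. If Line 5 adds $e$, this probability is positive by (5), and the support of $p_I$ grows. Hence $|I|\le k-1$ throughout.

If $e$ is rejected, the probability is at most $8\xi$, and it can only decrease as $I$ grows. Thus any two distinct words that agree on the final set $I$ satisfy
$$p(z)p(z')\le4\xi.\tag{6}$$

**Reconstruction.** Call a pattern $a$ on $I$ *heavy* if $p_I(a)\ge\omega$. Its most likely extension $z(a)$ has mass at least $\omega/k$. By (6), its other extensions have total mass at most $4k^2\xi/\omega=\omega/(4k)$. By (5), Line 6 then returns $\hat z(a)=z(a)$.

The patterns that are not heavy have total mass at most $k\omega$. So the output and $p$ share mass at least $1-k\omega-\omega/4-\xi\ge1-2k\omega$. Any two words are within distance $3B$. Therefore
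$$W(\hat\Gamma,\Gamma)\le6kB\omega+\varepsilon/4=\varepsilon.$$

**Running time.** Line 4 is used for $O(d^2)$ sets. Each requires at most $2^k$ calls to Algorithm 1 and a search over $(B/\varepsilon)^K$ candidates. ∎

**Proof of Corollary 1.** Run Algorithm 2 with accuracy $t^2$, where $t:=\varepsilon/(2dB)$. Replace any output atom whose matrix is not positive definite by the standard Gaussian. An optimal coupling matches the original parameters within $t$, except with probability $t$. By (1), these matched atoms were not replaced, and $\mathrm{TV}(\hat M,M)\le t+dBt\le\varepsilon$. ∎

## E Proofs of the lower bounds

**Proof of Theorem 4.** For $\tau\in[0,1/3]$, take independent vectors
$$Z\sim\mathcal N(0,I_\ell),\qquad U\sim\mathcal N(0,I_\ell-\mathbf 1\mathbf 1^\top/\ell),\qquad V\sim\mathcal N(0,\tau I_{2\ell}).$$
For $s\in\{\pm1\}^\ell$, let component $s$ be the law of
$$Y_{2j-1}=Z_j+U_j+V_{2j-1},\qquad Y_{2j}=s_jZ_j+V_{2j}\qquad(j\le\ell).$$
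Let $M_+$ and $M_-$ be uniform over the components with $\prod_js_j=1$ and $\prod_js_j=-1$, respectively. Each has $2^{\ell-1}\le k$ components.

The covariance depends on $s_j$ only through the entry $(2j-1,2j)$, which equals $s_j$. Hence $W=2$. A proper subset of the coordinates misses a member of some pair $j$. Flipping $s_j$ shows that $M_+$ and $M_-$ have the same marginal on this subset.

For $\tau=0$, component $s$ is nondegenerate on the hyperplane
$$H_s(y):=\sum_j(y_{2j-1}-s_jy_{2j})=0.$$
These hyperplanes are distinct, so $\mathrm{TV}(M_+,M_-)=1$. No coefficient of $H_s$ vanishes, so all proper marginals are nondegenerate.

Take $S_{2j-1}=[2,\infty)$ and $S_{2j}=[-1,1]$. Under each component, the probability of seeing a given proper subset is positive and continuous in $\tau\in[0,1/3]$. It is therefore at least some $\alpha_k>0$.

Seeing all coordinates requires $H_s(Y)\ge\ell$. Under component $s$, the variable $H_s(Y)$ is centered Gaussian with variance $2\ell\tau$. So this event has probability zero if $\tau=0$, and at most $e^{-B/4}$ if $\tau=1/B$. In the latter case the mixtures are $(r_k,B)$-regular.

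Finally, inclusion–exclusion gives, for every measurable $E$,
$$\Pr(O=T,\ Y_T\in E)=\sum_{T'\supseteq T}(-1)^{|T'\setminus T|}\Pr(T'\subseteq O,\ Y_T\in E).$$
Every term with $T'\ne[2\ell]$ is the same for both mixtures. Summing the remaining term over the $2^{r_k}$ sets $T$ proves both claims. ∎

**Proof of Proposition 1.** Let $v:=\mathbf 1/\sqrt d$. For $0\le j\le2k-1$, give $\mathcal N(jv,I)$ the weight $2^{2-2k}\binom{2k-1}{j}$. The even indices form one $k$-mixture and the odd indices form another. Their total variation distance is a number $t_k>0$ that does not depend on $d$.

On any $r$ coordinates, their difference is a multiple of a finite difference of order $2k-1$ of the Gaussian density, with step length $\sqrt{r/d}$. Its $L^1$ norm is $O_k(d^{-k+1/2})$. Distinguishing the mixtures therefore takes $\Omega_k(d^{k-1/2})$ observations, and learning within $t_k/3$ would distinguish them. ∎

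## F Generalization to density estimation

The key step is to show that if some moment difference is large, then so is one that involves few coordinates. The rank count below follows [7,10], and the isolation step follows [11].

**Lemma 7.** Let $F$ be an exponential sum in any number of variables, with sizes at most $R\ge2$. There is $\beta$ with $|\beta|\le3N'$ and $|\mathrm{supp}\,\beta|\le10r_k$ such that $|F_\beta|\ge R^{-K}[F]_{N'}$.

*Proof.* Take a monomial that attains $[F]_{N'}$. We may assume that it is nonconstant and has a nonzero coefficient. Set the variables outside its support to zero, and substitute $z/R$ for $z$. This gives a sum $G$ in $D\le N'$ variables, with sizes at most $1$ and
$$a:=[G]_{N'}\ge R^{-N'}[F]_{N'}.$$
By Lemma 1 and Cauchy's estimate,
$$|G_\beta|\le2^KaD^{|\beta|/2}\quad\text{for all }\beta.\tag{7}$$

**Isolating one monomial.** Put $g:=N'\ln(41N')$, and let $H$ be a sufficiently large polynomial in $k$. Choose $\omega_1,\dots,\omega_D$ independently and uniformly from $[H,2H]$, and define
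$$\mathrm{val}(\beta):=\ln|G_\beta|-\omega^\top\beta.$$
The maximum value is at least $\ln a-2HN'$. By (7), every monomial of degree more than $3N'$ has value at least $g$ below the maximum.

Consider the remaining monomials. Fix $j$ and all weights except $\omega_j$. The largest value among the monomials with $\beta_j=b$ is an affine function of $\omega_j$ with slope $-b$. Two such functions, for different $b$, are within $g$ of each other with probability at most $2g/H$. If $H>2gD(3N'+1)^2$, some $\omega$ avoids all these events for all $j$.

Distinct monomials differ in some exponent. So for this $\omega$, the maximizer $\beta$ exceeds every other value by at least $g$. It satisfies $|\beta|\le3N'$ and $|G_\beta|\ge ae^{-2HN'}\ge2^{-K}a$.

**Bounding its support.** Let $s:=|\mathrm{supp}\,\beta|$ and $l:=\lfloor s/10\rfloor$. We may assume $l\ge1$. Substitute $e^{-\omega_j}z_j$ for $z_j$, set the variables outside the support to zero, and normalize. We obtain an exponential sum $\tilde G$ in $s$ variables in which $z^\beta$ has coefficient $1$ and all other coefficients are at most $e^{-g}$ in absolute value.

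Consider the functions $z^\chi\partial_J\tilde G$. Here $\partial_J$ differentiates once in each variable of a set $J$ of size $l$, and $z^\chi$ is a monomial of degree at most $s$ in the variables outside $J$. There are $\binom sl\binom{2s-l}{s}\le8^{N'}$ such functions.

The monomials $z^{\beta-1_J+\chi}$ are distinct, since $J$ is the set of positions where the exponent is smaller than in $\beta$. Form the matrix of coefficients of our functions on these monomials. Its diagonal entries are at least $1$, and its other entries are at most $(5N')^{N'}e^{-g}$ in absolute value. By the choice of $g$ it is strictly diagonally dominant, so the functions are linearly independent.

Each function is also a sum of the $m$ exponentials of $\tilde G$, multiplied by polynomials of degree at most $s+l$. Counting dimensions gives
$$m\ge\binom sl\frac{\binom{2s-l}{s}}{\binom{2s+l}{s}}\ge\Big(\frac sl\Big)^l\Big(\frac{s-l}{2s-l}\Big)^{2l}\ge\Big(10\cdot\frac{81}{361}\Big)^l\ge2^l.$$
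Thus $l\le\ell$, and $s\le10\ell+9\le10r_k$. ∎

**Lemma 8.** Let $f=M-M'$, where $M,M'$ are $(d,B)$-regular $k$-mixtures, and let $F(z):=\int e^{z^\top x}f(x)\,dx$. Then $\|f\|_1\le\varepsilon+L^K[F]_{N'}$.

*Proof.* Fix a component $\varphi=\mathcal N(\mu,\Sigma)$, and define
$$G(z):=F(\Sigma^{-1/2}z)\exp\big(-\mu^\top\Sigma^{-1/2}z-z^\top z/2\big).$$
Expanding the product gives $[G]_{N'}\le(dB)^K[F]_{N'}$. The function $G$ is an exponential sum with the same coefficients $c_i$ as $f$, and with
$$a_i=\Sigma^{-1/2}(\mu_i-\mu),\qquad b_i=\tfrac12\Sigma^{-1/2}(\Sigma_i-\Sigma)\Sigma^{-1/2}.$$
Its sizes are within a factor $(dB)^C$ of the $\Delta$-distances from $\varphi$.

Proposition 3 therefore gives a partition and a scale
$$L^{-K}\le\rho\le\frac1{10(d+\log(m/\varepsilon))}$$
such that Lemma 3 applies to every cluster $A$, when $\varphi$ is chosen from $A$. Hence $|G_A|_{1/\rho}\le L^K[F]_{N'}$.

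In coordinates where $\varphi$ is standard, the Hermite expansion of $f_A/\varphi\in L^2(\varphi)$ is $\sum_\beta(G_A)_\beta\mathrm{He}_\beta$. Let $Z$ be a complex Gaussian vector with density proportional to $e^{-\|z\|_2^2}$. Cauchy–Schwarz and orthogonality give
$$\|f_A\|_1^2\le\int\frac{f_A^2}{\varphi}=\sum_\beta\beta!\,|(G_A)_\beta|^2=\mathbb E|G_A(Z)|^2.$$

For $\|z\|_2>1/\rho$ we have $|G_A(z)|^2\le4e^{4\rho^2\|z\|_2^2}\le4e^{\|z\|_2^2/4}$. Since $\mathbb E\,e^{\|Z\|_2^2/2}=2^d$, this region contributes at most $4\cdot2^de^{-1/(4\rho^2)}\le(\varepsilon/m)^2$. Therefore $\|f_A\|_1\le\varepsilon/m+L^K[F]_{N'}$. Summing over the clusters proves the lemma. ∎

**Proof of Theorem 5.**

**Claim 1.** The function $F$ is an exponential sum with sizes at most $dB$. By Lemmas 7 and 8, there is $\beta$ with $|\beta|\le3N'$, supported on a set $T$ of size $D\le10r_k$, such that
$$\|f\|_1\le\varepsilon+L^K\Big|\int x^\beta(M_T-M'_T)\Big|.\tag{8}$$
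If $\beta=0$, the integral vanishes and we are done.

Otherwise put $X:=L^{K_3}$, where $K_3$ is a sufficiently large polynomial in $k$. Use Proposition 3 to cluster the components of $M_T-M_T'$ as Lemma 4 requires, at a scale $\rho\ge X^{-K}$. Every component is visible, so the lemma applies to every cluster. Split the contribution of a cluster to the integral in (8) at distance $X$ from the mean of its chosen member.

By Lemma 4, the inner part is at most $X^K\int\pi_T|M_T-M'_T|$. By Cauchy–Schwarz, Gaussian tail bounds and $\sum_i|c_i|\le2$, the outer parts total at most $B^Ke^{-X/4}$. The exponent $K$ in this last bound, and the one in (8), do not depend on $K_3$. So for large $K_3$ the outer parts add at most $\varepsilon$ to (8). The claim follows because $\mathrm{TV}(M,M')=\|f\|_1/2$.

**Claim 2.** Let $\gamma:=\varepsilon L^{-K}$ for a sufficiently large $K$. By (1), the class $\mathcal C$ contains a $\gamma$-net in $L^1$ whose size has logarithm at most $L^K$.

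Apply the minimum distance rule of Algorithm 1 to this net, using exact model probabilities and maximizing the score also over all $T$ with $|T|\le10r_k$. With $L^K\varepsilon^{-2}\log(1/\delta)$ observations, all empirical probabilities are $\gamma$-accurate with probability at least $1-\delta$. The returned $M'\in\mathcal C$ then satisfies (4) for every such $T$. Claim 1, applied with $\varepsilon/2$, gives $\mathrm{TV}(M,M')\le\varepsilon$. ∎
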